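# A Sharp Smoothness Threshold for Finitely Supported Solutions of Quadratic Infinite Programs on Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a convex quadratic program over nonnegative measures, with infinitely many linear constraints, has a finitely supported solution. The index sets are compact subsets of Euclidean spaces. The two kernels are fixed and of class $C^r$, $r>0$, while the cost and the right-hand side range over $C^\alpha$. Suppose that $\alpha<r$ or $\alpha=r=\infty$. Then, for almost every choice in the sense of prevalence, either the value is infinite or the optimal measure and its multiplier are unique, finitely supported and nondegenerate. If $\alpha>r$, there are kernels for which finite support fails on a nonempty open set of data. The case $\alpha=r<\infty$ is left open. The proof also bounds the number of atoms of a solution of given mass under a suitable Laplace perturbation.

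**AMS subject classifications:** 90C48, 90C20, 90C31, 28C20

**Key words:** Quadratic programming on measure spaces, General capacity problem, Finite support, Prevalence, Random perturbation

## 1. Introduction

Let $X$ and $Y$ be nonempty compact subsets of Euclidean spaces. We write $C(X)$, $M(X)$ and $M^+(X)$ for the continuous functions, the finite signed Borel measures and the finite nonnegative Borel measures on $X$, and we put $\langle u,\mu\rangle=\int u\,d\mu$. Fix continuous kernels $f$ on $X\times X$ and $\phi$ on $X\times Y$, and set
$$F\mu=\int_X f(\cdot,t)\,d\mu(t),\qquad \Phi\mu=\int_X\phi(s,\cdot)\,d\mu(s),\qquad \Phi^*\nu=\int_Y\phi(\cdot,y)\,d\nu(y).$$
Throughout, $f$ is symmetric and positive semi-definite. For $h\in C(X)$ and $g\in C(Y)$, Wu [19] studied the following pair of programs.

*CQP*
$$\begin{aligned}&\text{Minimize}&&\tfrac12\langle F\mu,\mu\rangle+\langle h,\mu\rangle\\&\text{Subject to}&&\Phi\mu\ge g\ \text{ on }Y,\quad\mu\in M^+(X).\end{aligned}$$

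*DCQP*
$$\begin{aligned}&\text{Maximize}&&-\tfrac12\langle F\mu,\mu\rangle+\langle g,\nu\rangle\\&\text{Subject to}&&\Phi^*\nu-F\mu\le h\ \text{ on }X,\quad\nu\in M^+(Y),\ \mu\in M(X).\end{aligned}$$

The value of CQP is denoted by $V(CQP)$. The case $f=0$ is the general capacity problem [11].

The explicit algorithm of [19] works with finitely supported measures. Its analysis assumes that the slack functions of the iterates have finitely many regular zeros, and it treats degeneracy as rare. We ask the corresponding question about the optimum. *If the kernels are held fixed, is the solution finitely supported and nondegenerate for almost all $h$ and $g$?* We show that this depends on whether $h$ and $g$ are allowed to be rougher than the kernels.

Finitely supported solutions are known to exist for kernels of finite rank (see [16] for games) and for certain special energies [3]. In convergence theories for general kernels, uniqueness, finite support and quadratic growth are taken as hypotheses [6, 18]. Nondegeneracy for almost every linear perturbation is classical in finite dimensions [15], and a version for mixture likelihoods appears in [8]. The closest work that we know is that of Jiang [10], who uses a change of variables to bound the number of atoms of a randomly reweighted mixture likelihood estimator. There the objective depends on finitely many moments, so a finitely supported solution exists from the outset. Here both $\mu$ and $\nu$ may have infinite support, and the kernels need not be differentiable.

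It is convenient to regard $X$ and $Y$ as disjoint subsets of one space $\mathbb R^d$ and to put $Z=X\cup Y$. A pair $(\mu,\nu)$ becomes one measure $\lambda$ on $Z$, and $(h,-g)$ becomes one function $c$. For $s,t\in X$ and $y,y'\in Y$, define
$$L(s,t)=f(s,t),\qquad L(y,s)=-L(s,y)=\phi(s,y),\qquad L(y,y')=0,$$
and let $L\lambda=\int L(\cdot,z)\,d\lambda(z)$. Then $\langle L\lambda,\lambda\rangle\ge0$ for all $\lambda\in M(Z)$. The *slack* $R=c+L\lambda$ equals $h+F\mu-\Phi^*\nu$ on $X$ and $\Phi\mu-g$ on $Y$. We call $\lambda\in M^+(Z)$ a *Kuhn–Tucker pair* if
$$R\ge0\ \text{ on }Z,\qquad\langle R,\lambda\rangle=0.\tag{1}$$
A Kuhn–Tucker pair *on* a finite set $Z'\subset Z$ is defined in the same way, with $Z'$ in place of $Z$.

If $\mu$ is feasible for CQP and $(\mu',\nu)$ is feasible for DCQP, the difference of their objective values is
$$\tfrac12\langle F(\mu-\mu'),\mu-\mu'\rangle+\langle h+F\mu'-\Phi^*\nu,\mu\rangle+\langle\Phi\mu-g,\nu\rangle .\tag{2}$$
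All three terms are nonnegative, and the first vanishes only if $F\mu=F\mu'$. Hence, if a Kuhn–Tucker pair exists, there is no duality gap. In that case the Kuhn–Tucker pairs are exactly the pairs of an optimal $\mu$ and an optimal $\nu$, and all optimal $\mu$ have the same $F\mu$.

If $\lambda,\lambda'$ are Kuhn–Tucker pairs for $c,c'$, both on $Z$ or both on $Z'$, then $\langle R-R',\lambda-\lambda'\rangle\le0$. Therefore
$$\langle c-c',\lambda-\lambda'\rangle\le0.\tag{3}$$

For $0\le\alpha<\infty$, consider the functions on the ambient space with bounded continuous derivatives up to order $\lfloor\alpha\rfloor$. When $\alpha$ is not an integer, the highest derivatives are also required to be Hölder continuous with exponent $\alpha-\lfloor\alpha\rfloor$. Their restrictions to $X$, with the quotient norm, form $C^\alpha(X)$. The Fréchet space $C^\infty(X)$ is defined in the same way.

A Borel subset of a complete metric linear space is *shy* if some tight Borel probability measure vanishes on all its translates. Countable unions of shy sets are shy, and nonempty open sets are not shy [9]. A property holds *almost everywhere* if it fails only inside a shy set.

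**THEOREM 1.1.** *Let $f$ and $\phi$ be of class $C^r$, $0<r\le\infty$. Let $0\le\alpha<r$ or $\alpha=r=\infty$. For almost every $(h,g)\in C^\alpha(X)\times C^\alpha(Y)$, either $V(CQP)=\pm\infty$ or the following statements hold.*

*(i) There is exactly one Kuhn–Tucker pair $\lambda=(\mu,\nu)$.*

*(ii) Its support $S$ is finite.*

*(iii) There is $\kappa>0$ such that $R(z)\ge\kappa\min\{1,\operatorname{dist}(z,S)^2\}$ for all $z\in Z$.*

**THEOREM 1.2.** *Let $0<r<\alpha\le\infty$. There are compact sets $X,Y\subset\mathbb R$, kernels $f,\phi$ of class $C^r$, and a nonempty open set $U\subset C^\alpha(X)\times C^\alpha(Y)$ with the following property. For each $(h,g)\in U$, a Kuhn–Tucker pair exists and every optimal solution of CQP has infinite support.*

*If $\alpha$ is finite and not an integer, one can take $X=Y$ to be an interval, and one can take either $f=0$ or $\phi=0$.*

Thus the threshold is $\alpha=r$, and the sufficient condition $\alpha<r$ does not involve the dimensions of $X$ and $Y$. We do not decide the case $\alpha=r<\infty$.

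Theorem 1.1 assumes no Slater condition. The next lemma takes its place. Let $\mathcal P$ be the set of probability measures $\pi$ on $Z$ with $\int L(z,\cdot)\,d\pi(z)\le0$. Put $m(c)=\inf_{\pi\in\mathcal P}\langle c,\pi\rangle$, with $\inf\emptyset=+\infty$. Fix finite sets $Z_1\subset Z_2\subset\cdots$ whose union is dense in $Z$.

**LEMMA 1.3.** *Suppose that $V(CQP)$ is finite and $m(c)\ne0$. Then for all large $k$ there is a Kuhn–Tucker pair $\lambda_k$ on $Z_k$. These pairs have bounded mass, and each of their weak\* cluster points is a Kuhn–Tucker pair.*

*Proof.* Let $\pi=(\pi_X,\pi_Y)\in\mathcal P$. Then $F\pi_X+\Phi^*\pi_Y\le0$ and $\Phi\pi_X\ge0$. Integrating the first inequality against $\pi_X$ gives $F\pi_X=0$, and hence $\Phi^*\pi_Y\le0$.

If $\mu$ is feasible, so is $\mu+t\pi_X$ for $t\ge0$. Since the value is finite, $\langle h,\pi_X\rangle\ge0$. Also $\langle g,\pi_Y\rangle\le\langle\Phi^*\pi_Y,\mu\rangle\le0$. Thus $m(c)\ge0$, and so $m(c)>0$.

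It follows that $\bar R=c+L\bar\lambda>0$ on $Z$ for some $\bar\lambda\in M^+(Z)$. Otherwise, separating $c+LM^+(Z)$ from the open cone of positive functions would give $\pi\in\mathcal P$ with $\langle c,\pi\rangle\le0$. The operator $L$ turns weak\* convergence of bounded sequences into uniform convergence, so we may assume that $\bar\lambda$ is supported in some $Z_{k_0}$.

A feasible linear complementarity problem with a positive semi-definite, not necessarily symmetric, matrix is solvable [7, Theorem 3.1.2]. Hence $\lambda_k$ exists for $k\ge k_0$. Let $R_k$ be its slack. From $\langle R_k-\bar R,\lambda_k-\bar\lambda\rangle\ge0$ we obtain $\langle\bar R,\lambda_k\rangle\le\langle\bar R,\bar\lambda\rangle$, which bounds the masses. Along a weak\* convergent subsequence the $R_k$ converge uniformly, and (1) holds in the limit. □

Section 2 bounds the number of atoms under a random perturbation of $c$. Section 3 constructs a suitable perturbation and proves Theorem 1.1. Section 4 proves Theorem 1.2, and Section 5 gives a consequence for the explicit algorithm of [19].

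## 2. A bound on the number of atoms for CQP

The idea is to compare two determinants on a possible support $S$. One measures how much noise $S$ receives, and the other measures how much of that noise the kernel can absorb. Let $x_i$ be independent random variables with the Laplace density $\frac12e^{-|x|}$.

**Condition D.** A countable family of functions $\psi_i\in C(Z)$ and numbers $\sigma_i,\theta_i>0$ satisfies condition D if the following hold.

- (D1) The $\psi_i$ span a dense subspace of $C(Z)$, $|\psi_i|\le1$, $\sup_i\sigma_i<\infty$, and $\sum_{i:\psi_i(z)\ne0}\theta_i\le1$ for each $z\in Z$.
- (D2) $L(z,z')=\sum_{i,i'}\ell_{ii'}\psi_i(z)\psi_{i'}(z')$ with $|\ell_{ii'}|\le b_ib_{i'}$, where $b_i=\theta_i\sqrt{\sigma_i}$.
- (D3) The series $\xi=\sum_i\sigma_ix_i\psi_i$, possibly grouped into finite blocks, converges almost surely in $C(Z)$.

By (D1), the series in (D2) converges absolutely at each point. In this section we assume condition D, and we put
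$$K(z,z')=\sum_i\sigma_i\theta_i\psi_i(z)\psi_i(z').$$
For finite $S\subset Z$, let $L_S$ and $K_S$ be the matrices obtained by restriction to $S\times S$.

**LEMMA 2.1.** *If $|S|=n\ge1$, then $|\det L_S|\le n^{n/2}\det K_S$.*

*Proof.* By passing to the limit, it suffices to treat finitely many indices. For a set $I$ of $n$ indices, let $D_I=\det(\psi_i(z))_{z\in S,\,i\in I}$. Write $b_I=\prod_{i\in I}b_i$, and define $\sigma_I$ and $\theta_I$ likewise.

Hadamard's inequality bounds the minor of $(\ell_{ii'})$ with rows $I$ and columns $I'$ by $n^{n/2}b_Ib_{I'}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\det L_S|\le n^{n/2}\Big(\sum_I|D_I|\,b_I\Big)^2\le n^{n/2}\Big(\sum_ID_I^2\,\sigma_I\theta_I\Big)\Big(\sum_{I:D_I\ne0}\theta_I\Big).$$
The first sum on the right is $\det K_S$. If $D_I\ne0$, there is a bijection $z\mapsto i(z)$ from $S$ to $I$ with $\psi_{i(z)}(z)\ne0$ for all $z$. The second sum is therefore at most $\prod_{z\in S}\sum_{i:\psi_i(z)\ne0}\theta_i\le1$. □

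Now fix $c_0\in C(Z)$ and $\tau,M>0$, and let $c=c_0+\tau\xi$.

The next proof uses Minty's parametrization of a monotone map [13]. Combining a Jacobian with a density whose logarithm is Lipschitz is a device from objective perturbation [5]. Related ways of reading the dimension of a face from the derivative of a solution map occur in [2, 10].

**LEMMA 2.2.** *Let $Z'\subset Z$ be finite and $n\ge1$. The probability that $c$ has a Kuhn–Tucker pair on $Z'$ with exactly $n$ atoms and mass at most $M$ is at most $\big(eM/(\tau\sqrt n)\big)^n$.*

*Proof.* For $S\subset Z'$ with $|S|=n$, let $A_S$ be the event that such a pair exists with support $S$. On $A_S$ we have $L_S\lambda=-c|_S$.

The restrictions $\psi_i|_S$ span $\mathbb R^S$, so $c|_S$ lies in any given hyperplane with probability zero. We may therefore discard all $S$ for which $L_S$ is singular. For the remaining $S$, the eigenvalues of $L_S$ have nonnegative real parts, so $\det L_S>0$. Choose disjoint Borel events $B_S\subset A_S$ with the same union as these $A_S$. On $B_S$ put $\lambda=-L_S^{-1}c|_S$.

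Fix $t>0$ and a finite set $I$ of indices, and condition on the variables $x_i$ with $i\notin I$. Each $B_S$ becomes a subset of $\mathbb R^I$. On their union define
$$T(x)_i=x_i-t\theta_i\langle\psi_i,\lambda(x)\rangle,\qquad i\in I.$$
We need three properties of $T$.

First, $T$ is injective. Indeed, if $T(x)=T(x')$, then by (3)
$$0\ge\langle c-c',\lambda-\lambda'\rangle=t\tau\sum_{i\in I}\sigma_i\theta_i\langle\psi_i,\lambda-\lambda'\rangle^2 .$$
Every term vanishes, and so $x=x'$.

Second, $\|T(x)-x\|_1\le tM$ by (D1). The product Laplace density $\varrho$ thus satisfies $\varrho(T(x))\ge e^{-tM}\varrho(x)$.

Third, $T$ is affine on $B_S$. Let $\Psi=(\psi_i(z))_{z\in S,i\in I}$, and let $K_S^I=\Psi\operatorname{diag}(\sigma\theta)\Psi^{\mathsf T}$ be the corresponding partial sum of $K_S$. The Jacobian of $T$ on $B_S$ is
$$\det\big(\mathrm{Id}+t\tau\operatorname{diag}(\theta)\Psi^{\mathsf T}L_S^{-1}\Psi\operatorname{diag}(\sigma)\big)=\frac{\det(L_S+t\tau K^I_S)}{\det L_S}\ge(t\tau)^n\frac{\det K^I_S}{\det L_S}.$$
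For the inequality, note that if $Q$ is symmetric positive definite, the eigenvalues of $Q^{-1/2}L_SQ^{-1/2}$ have nonnegative real parts. Hence $\det(L_S+Q)\ge\det Q$, and the semi-definite case follows by continuity.

The disjoint sets $T(B_S)$ have total $\varrho$-measure at most one. Changing variables and then integrating over the conditioned variables, we get
$$1\ge e^{-tM}(t\tau)^n\sum_S\frac{\det K_S^I}{\det L_S}\,\mathbb P(B_S).$$
Let $I$ exhaust all indices and apply Lemma 2.1. This gives $\sum_S\mathbb P(B_S)\le e^{tM}(t\tau)^{-n}n^{n/2}$. Take $t=n/M$. □

The bound does not depend on $Z'$, so it survives the passage to $Z$.

**THEOREM 2.3.** *Assume condition D and let $c=c_0+\tau\xi$. Almost surely, either $V(CQP)=\pm\infty$ or there is exactly one Kuhn–Tucker pair, and it has finite support. Moreover, for $n\ge1$,*
$$\mathbb P\big(\text{a Kuhn–Tucker pair has mass}<M\text{ and at least }n\text{ support points}\big)\le\sum_{k\ge n}\Big(\frac{eM}{\tau\sqrt k}\Big)^k.\tag{4}$$
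*The right side is at most $2^{1-n}$ when $n\ge(2eM/\tau)^2$.*

*Proof.* We first settle measurability. By weak\* compactness, for each $i$ and $k$ the following sets of $c\in C(Z)$ are closed:

- those with a Kuhn–Tucker pair of mass at most $k$;
- those with such a pair having at most $k$ support points;
- those with two Kuhn–Tucker pairs of mass at most $k$ whose integrals of $\psi_i$ differ by at least $1/k$.

Hence the set $\mathcal U$ of all $c$ having exactly one Kuhn–Tucker pair, with finite support, is Borel. The set $\{m=0\}$ is closed.

Some finite combination $p$ of the $\psi_i$ satisfies $p\ge1$. Then $m(c+tp)\ge m(c)+t$ for $t>0$, so every line parallel to $p$ contains at most one zero of $m$. By Fubini's theorem, $m(c)\ne0$ almost surely.

Next, vary $x_i$ and keep the other variables fixed. By (3), the set of values $\langle\psi_i,\lambda\rangle$ taken by Kuhn–Tucker pairs moves monotonically with $x_i$. It can contain two points for only countably many $x_i$. Since the $\psi_i$ span a dense subspace, there is almost surely at most one Kuhn–Tucker pair.

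Outside these null events, if $V(CQP)$ is finite, Lemma 1.3 shows that the pair $\lambda$ exists and that $\lambda_k\to\lambda$ weak\*. Suppose that $\lambda$ has mass less than $M$ and at least $n$ support points. Then the same is true of $\lambda_k$ for all large $k$. Lemma 2.2 and Fatou's lemma now give (4). Letting $n\to\infty$ and then $M\to\infty$ shows that the support is almost surely finite. □

Theorem 2.3 is informative even when $X$ and $Y$ are finite. If $|f|,|\phi|\le1$, take the indicators of points as the $\psi_i$, with $\sigma_i=\theta_i=1$. Independent Laplace noise of size $\tau$ in $h$ and $g$ then limits a solution of mass below $M$ to $O(1+M^2/\tau^2)$ atoms with high probability, however large $X$ and $Y$ are.

The exponent 2 cannot be lowered. Let $f=0$, let $\phi$ be an $n\times n$ Hadamard matrix, and choose $c_0$ so that the two uniform probability vectors have zero slack. After the perturbation, the solution of $R=0$ has entries $(1+\tau\sum_{i=1}^n\pm x_i)/n$. Take $\tau=a/\sqrt{n\log n}$ with a small absolute constant $a$. By Bernstein's inequality for sums of independent variables, all $2n$ entries lie in $(0,2/n)$ with probability tending to one.

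## 3. A finite support theorem for CQP

We first construct noise that is only slightly rougher than the kernels.

**LEMMA 3.1.** *Under the hypotheses of Theorem 1.1, there is a family satisfying condition D for which $\xi$ converges almost surely in $C^\alpha(Z)$.*

*Proof.* Extend $L$ to a compactly supported $C^r$ function on $\mathbb R^{2d}$. Its Littlewood–Paley decomposition [17] is a uniformly convergent series $L=\sum_{j\ge0}L_j$ of smooth functions. With $\varepsilon_j=\|L_j\|_\infty+2^{-j^2}$, it satisfies
$$\varepsilon_j\le C2^{-jr},\qquad\|\partial^\beta L_j\|_\infty\le C_\beta2^{j|\beta|}\varepsilon_j\quad\text{for every multi-index }\beta.$$
If $r=\infty$, the first bound holds for every finite exponent.

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\chi\ge0$ and $\sum_{l\in\mathbb Z^d}\chi(\cdot-l)^2=1$. Let $E_k$, $k\in\mathbb Z^d$, be the products of sines and cosines that form the real Fourier basis of period 2 in each variable. For $i=(j,l,k)$, put
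$$\psi_i(z)=(\chi E_k)(2^jz-l).$$
We keep only the $O(2^{jd})$ values of $l$ for which the cube $2^{-j}(l+(-1,1)^d)$ meets $Z$. For each $j$, a point lies in at most $2^d$ of these cubes. By Fourier expansion, the functions with $j=0$ already span a dense subspace of $C(Z)$.

Now expand
$$\chi(v)\chi(v')\,L_j\big(2^{-j}(v+l),\,2^{-j}(v'+l')\big)$$
in the basis $E_k(v)E_{k'}(v')$. For every $A$, the coefficients are bounded by $C_A\varepsilon_j(1+\max\{|k|,|k'|\})^{-A}$, where $C_A$ does not depend on $j,l,l'$. They are therefore bounded by $\varepsilon_j\sqrt{\omega_k\omega_{k'}}$, where
$$\omega_k=\inf_AC_A(1+|k|)^{-A}+e^{-|k|}$$
decreases faster than any power of $|k|$. Multiply the expansion by $\chi(v)\chi(v')$, return to the variables $z,z'$, and sum over $l,l',j$. This gives the representation in (D2), with $b_i^2=\varepsilon_j\omega_k$.

Put
$$\theta_i=a(1+j)^{-2}(1+|k|)^{-d-1},\qquad\sigma_i=b_i^2/\theta_i^2.$$
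For small $a>0$, both (D1) and (D2) hold.

The expected maximum of $O(2^{jd})$ variables $|x_i|$ is $O(1+j)$. Since the cubes have bounded overlap, for each finite $\gamma<r$ we have
$$\sum_{j,k}\mathbb E\Big\|\sum_l\sigma_ix_i\psi_i\Big\|_{C^\gamma}\le C\sum_j2^{j\gamma}(1+j)^5\varepsilon_j\sum_k(1+|k|)^{\gamma+2d+2}\omega_k<\infty.$$
This proves (D3) and the convergence in $C^\alpha(Z)$. □

For nondegeneracy we adapt an argument from optimal transport, which shows that the endpoints of transport rays form a null set [4].

We also use the following consequence of Mignot's theorem ([12]; see also [1]). If $P\subset\mathbb R^n$ and $u:P\to\mathbb R^n$ is monotone, then at almost every $p\in P$ one has $|u(p')-u(p)|=O(|p'-p|)$ as $p'\to p$ in $P$. Indeed, $u$ has a maximal monotone extension, which is differentiable almost everywhere in its domain.

**LEMMA 3.2.** *For $0\le\alpha\le\infty$, the set of $c\in\mathcal U\cap C^\alpha(Z)$ for which statement (iii) of Theorem 1.1 fails lies in a shy subset of $C^\alpha(Z)$.*

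*Proof.* On each relatively closed part of $\mathcal U$ where the mass is at most $k$, the pair $\lambda$ depends weak\* continuously on $c$. Thus $\lambda$ and $R$ are Borel functions of $c\in\mathcal U$.

For each closed ball $B$ with rational centre and radius, fix a smooth $\chi_B\ge0$ that equals 1 on $B$ and vanishes outside the concentric ball $2B$. Define two Borel subsets of $\mathcal U$.

- $N_B$: we have $\lambda(2B)=0$, and $R$ has a zero in $B\cap Z$.
- $N'_B$: the measure $\lambda$ has exactly one atom $a$ in $2B$, this atom lies in $B$, and there is no $\kappa>0$ with $R(z)\ge\kappa|z-a|^2$ on $B\cap Z$.

If $c\in\mathcal U$ belongs to none of these countably many sets, then $R>0$ off $S$ and $R$ grows quadratically near each atom. Statement (iii) then follows by compactness. It remains to show that $N_B$ and $N_B'$ are shy.

If $v\ge0$ and $\langle v,\lambda\rangle=0$, then $\lambda$ is also a Kuhn–Tucker pair for $c+v$, with slack $R+v$. Hence, for $t>0$,
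$$c\in N_B\ \Rightarrow\ c+t\chi_B\notin N_B,\qquad c\in N'_B\ \Rightarrow\ c+t\chi_B|\cdot-a|^2\notin N'_B.\tag{5}$$
So $N_B$ meets each line parallel to $\chi_B$ at most once, and it is shy.

For $N_B'$, let $w(z)=(1,z,|z|^2)$. Fix $c_0$, and let $P$ be the set of $p\in\mathbb R^{d+2}$ with $c_0+\chi_B\,p\cdot w\in N'_B$. We claim that $P$ has Lebesgue measure zero. By (3), the map
$$u(p)=-\int\chi_Bw\,d\lambda=-\lambda(\{a\})\,w(a)$$
is monotone on $P$. The atom $a=a(p)$ is obtained by dividing coordinates of $u(p)$ by its nonzero first coordinate. Thus $a$ is pointwise Lipschitz at almost every point of $P$.

Suppose that $|P|>0$. By Lusin's theorem there is a compact set $P_0\subset P$ of positive measure on which $a$ is continuous. Almost all of $P_0$ is covered by the closed sets
$$\{p\in P_0:\ |a(p')-a(p)|\le k|p'-p|\text{ for all }p'\in P_0\text{ with }|p'-p|<1/k\}.$$
Intersecting one of them with a small ball gives a compact set $P_1$ of positive measure on which $a$ is Lipschitz.

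Consider the map $p\mapsto p+t(|a|^2,-2a,1)$ on $P_1$. For small $t>0$, its image has measure at least $(1-Ct)^{d+2}|P_1|$ and lies within distance $Ct$ of $P_1$. By (5), the image is disjoint from $P_1$. But the measure of the $Ct$-neighbourhood of $P_1$ tends to $|P_1|$ as $t\to0$, a contradiction.

Hence $|P|=0$ for every $c_0$. The image of Lebesgue measure on a unit cube under $p\mapsto\chi_B\,p\cdot w$ therefore vanishes on all translates of $N_B'$. □

*Proof of Theorem 1.1.* Take $\xi$ from Lemma 3.1. Its law is carried by the closed span of the $\psi_i$ in $C^\alpha(Z)$. This subspace is separable, so the law is tight.

Let $N$ be the union of $\{m=0\}$ and the set of those $c\notin\mathcal U$ that have a Kuhn–Tucker pair. This is a Borel set. By Lemma 1.3, it contains every $c$ with finite value for which (i) or (ii) fails. The proof of Theorem 2.3 shows that $\mathbb P(c_0+\xi\in N)=0$ for every $c_0$. Hence $N\cap C^\alpha(Z)$ is shy. Lemma 3.2 completes the proof. □

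Note that prevalence cannot in general be replaced by Baire category. Take $X=[0,1]$, $f(s,t)=e^{st}$, $\phi=0$ and $g=-1$. The solution $\mu$ is unique and depends weak\* continuously on $h\in C(X)$. Hence the set of $h$ giving at most $n$ support points is closed.

If $\min h<0$, then $\mu\ne0$. Choose a nonzero atomless measure $\mu'$ that is carried by $\{R<\varepsilon\}$ and has $F\mu'$ close to $F\mu$. Then $\mu'$ is the solution for the nearby cost $(R-\varepsilon)_+-F\mu'$. Infinite support is therefore residual in $\{h\in C(X):\min h<0\}$, although by Theorem 2.3 and Lemma 3.1 it occurs only on a shy set.

## 4. Stable infinite support for CQP

We construct solutions whose atoms accumulate geometrically at a point. The pattern resembles the contact points found by Robbins [14] in state-constrained control. The work lies in making it survive every small perturbation in $C^\alpha$.

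Let $r<\rho<\alpha<\infty$, where $\rho$ and $\alpha$ are not integers. Put
$$J=[0,\tfrac32],\qquad D=\lfloor\alpha\rfloor,\qquad q=2^{\rho-\alpha},\qquad s_j=2^{-j},\qquad P(s)=\prod_{k=1}^D\frac{2^k-s}{2^k-1}.$$
Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta=P$ on $[0,\frac54]$ and $\zeta=0$ on $[\frac32,\infty)$. Let $\zeta_i(s)=\zeta(2^is)$, and define
$$f_0(s,t)=\sum_{i\ge0}2^{-i\rho}\zeta_i(s)\zeta_i(t),\qquad\mu_0=\sum_{j\ge0}q^j\delta_{s_j},\qquad W(s)=s^\alpha\sin^2(\pi\log_2s),$$
with $W(0)=0$. Let $F_0$ be the operator with kernel $f_0$.

The kernel $f_0$ is positive semi-definite. It belongs to $C^\rho$, because the derivatives of order $n$ of its $i$th term are $O(2^{i(n-\rho)})$. Since $\langle\zeta_i,\mu_0\rangle$ is a constant multiple of $q^i$, the same reasoning gives $F_0\mu_0\in C^\alpha(J)$. Also $W\in C^\alpha(J)$.

For $0<\eta\le\frac14$ and $j\ge0$, let $I_j=[(1-\eta)s_j,(1+\eta)s_j]$. On $I_j$ we have
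$$\zeta_i(s)=P(2^is)>0\ \text{ for }i\le j,\qquad\zeta_i(s)=0\ \text{ for }i>j.\tag{6}$$

**LEMMA 4.1.** *There are $\eta,\varepsilon>0$ such that each $u\in C^\alpha(J)$ with $\|u\|_{C^\alpha}<\varepsilon$ determines points $t_j(u)\in I_j$, $j\ge0$, with the following property. For either sign and any points $t_j'\in I_j$, there is a measure*
$$\mu=\sum_jm_j\delta_{t'_j},\qquad|m_j-q^j|\le q^j/2,\tag{7}$$
*for which $W+u\pm F_0(\mu-\mu_0)$ is nonnegative on $J$ and vanishes at every $t_j(u)$.*

*Proof.* The constants $C$ below do not depend on $\eta$ or $u$.

*Step 1: interpolation.* Given a sequence $y=(y_j)_{j\ge0}$, set $y_j=0$ for $j<0$, and let $\|y\|=\sup_j|y_j|s_j^{-\alpha}$. Let $\Pi_jy$ be the polynomial of degree at most $D$ that takes the value $y_l$ at $s_l$ for $j-D\le l\le j$. In particular $\Pi_{-1}y=0$. Put
$$(\Delta y)_j=y_j-(\Pi_{j-1}y)(s_j)=\sum_{l=0}^{D+1}p_l\,y_{j-l}.$$
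By scaling, the coefficients $p_l$ do not depend on $j$. Comparing values at $s_{j-D},\dots,s_j$ shows that $\Pi_jy-\Pi_{j-1}y=(\Delta y)_jP(2^j\,\cdot)$. Hence the function $\mathcal Iy=\sum_{i\ge0}(\Delta y)_i\zeta_i$ satisfies
$$\mathcal Iy=\Pi_jy+(\Delta y)_{j+1}\zeta_{j+1}\ \text{ on }(s_{j+1},s_j]\quad(j\ge-1),\qquad\mathcal Iy=\Pi_jy\ \text{ on }I_j\quad(j\ge0).\tag{8}$$
It follows that
$$|\mathcal Iy(s)|\le C\|y\|s^\alpha\ \text{ on }J,\qquad|\mathcal Iy-y_j|\le C\eta\|y\|s_j^\alpha\ \text{ on }I_j.\tag{9}$$

Now let $y^u_j=u(s_j)$ for $j\ge0$, and put $\tilde u=u-\mathcal Iy^u$. On $J$, the function $u$ is a polynomial of degree at most $D$ plus a remainder of size at most $C\|u\|_{C^\alpha}s^\alpha$. For $j\ge D$, the operator $\Pi_j$ reproduces this polynomial. So (8) gives
$$\|\Delta y^u\|\le C\|u\|_{C^\alpha},\qquad|\tilde u(s)|\le C\|u\|_{C^\alpha}s^\alpha.\tag{10}$$
The finitely many smaller values of $j$ are absorbed in $C$.

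*Step 2: the contact points.* On the Banach space of sequences with $\|y\|<\infty$, define
$$\Theta(y)_j=-\min_{I_j}\,(W+\tilde u+\mathcal Iy-y_j).$$
By (9), $\Theta$ has Lipschitz constant $C\eta$, which is at most $\frac12$ for small $\eta$. Since $\min_{I_j}W=0$, (10) gives $\|\Theta(0)\|\le C\|u\|_{C^\alpha}$. Thus $\Theta$ has a fixed point $y$ with $\|y\|\le C\|u\|_{C^\alpha}$.

The function $G_u=W+\tilde u+\mathcal Iy$ has minimum zero on every $I_j$. Let $t_j(u)$ be a point where this minimum is attained. Outside the intervals $I_j$, the function $W$ is at least $s^\alpha$ times a positive constant depending on $\eta$. By (9) and (10), $G_u\ge0$ on $J$ once $\varepsilon$ is small in terms of $\eta$. Moreover,
$$G_u=W+u+\sum_i2^{-i\rho}v_i\zeta_i,\qquad v_i=2^{i\rho}(\Delta y-\Delta y^u)_i,\qquad|v_i|\le C\varepsilon q^i.$$

*Step 3: the masses.* It remains to find $\mu$ as in (7) with $\langle\zeta_i,\mu-\mu_0\rangle=\pm v_i$ for all $i$. On sequences with norm $\sup_j|m_j|q^{-j}$, put
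$$(A'm)_i=\sum_{j\ge i}P(2^it'_j)\,m_j.$$
Let $A$ be the same operator with $s_j$ in place of $t_j'$. Then $\|A'-A\|\le C\eta$.

We have $A=\sum_{l\ge0}P(2^{-l})H^l$, where the shift $(Hm)_i=m_{i+1}$ has norm $q<1$. Apply the identity $\mathcal Iy(s_j)=y_j$ to $y=(1,0,0,\dots)$. It shows that $\sum_lP(2^{-l})x^l$ and $\sum_lp_lx^l$ are reciprocal power series. Hence $A$ has the bounded inverse $\sum_{l=0}^{D+1}p_lH^l$. For small $\eta$, the operator $A'$ is therefore invertible, with $\|A'^{-1}\|\le C$.

Let $m^0=(q^j)$. By (6), the required equations are $A'm=Am^0\pm v$. Their solution is within $C(\eta+\varepsilon)$ of $m^0$. Choosing first $\eta$ and then $\varepsilon$ small gives (7). □

**LEMMA 4.2.** *Let $\mu$ be as in (7), and let $\mu'\in M^+(J)$. If $F_0\mu'=F_0\mu$ at some point of each $I_j$, then $\mu'$ has infinite support.*

*Proof.* By (6), the hypothesis is a triangular homogeneous system, with nonzero diagonal, for the numbers $\langle\zeta_i,\mu'-\mu\rangle$. These numbers therefore all vanish. The sequence $\langle\zeta_i,\mu\rangle$ is positive and tends to zero. If $\mu'$ had finite support, $\langle\zeta_i,\mu'\rangle$ would be constant for large $i$. □

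*Proof of Theorem 1.2.* Put $G=W-F_0\mu_0$. For $\|u\|_{C^\alpha}<\varepsilon$, let $\mu_u$ be the measure given by Lemma 4.1 with the plus sign and $t'_j=t_j(u)$. In Cases A and B, $\alpha$ is finite and not an integer, and $X=Y=J$.

*Case A: $\phi=0$.* Take $f=f_0$, $h=G+u$ with $\|u\|_{C^\alpha}<\varepsilon$, and any $g<0$. Then $(\mu_u,0)$ is a Kuhn–Tucker pair. Every optimal $\mu'$ has $F_0\mu'=F_0\mu_u$, and Lemma 4.2 applies.

*Case B: $f=0$.* Take $\phi=-f_0$, $h=G+u$ and $g=-W-F_0\mu_0-u'$, where $u$ and $u'$ have norm less than $\varepsilon$. The slacks on $X$ and on $Y$ are, respectively,
$$W+u+F_0(\nu-\mu_0)\qquad\text{and}\qquad W+u'-F_0(\mu-\mu_0).$$
Obtain $\nu$ from Lemma 4.1 applied to $u$, with the plus sign and the points $t_j(u')$. Obtain $\mu$ from the lemma applied to $u'$, with the minus sign and the points $t_j(u)$. Then $(\mu,\nu)$ is a Kuhn–Tucker pair.

If $\mu'$ is optimal, then $(\mu',\nu)$ is also a Kuhn–Tucker pair. Hence $F_0\mu'=F_0\mu$ at each atom $t_j(u')$ of $\nu$, and Lemma 4.2 applies again.

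*Case C: arbitrary $\alpha\in(r,\infty]$.* Carry out the construction with a nonintegral exponent $\gamma\in(r,\alpha)$ in place of $\alpha$. Let $X=J\cup\{2\}$, and let $Y$ be one point. Put $f=f_0$ on $J\times J$ and $f=0$ elsewhere. Put $\phi=-G$ on $J$ and $\phi(2)=1$. Both kernels are of class $C^r$.

Let $h$ be close in $C^\alpha(X)$ to the indicator of $\{2\}$, and let $g$ be close to a large constant. Set $b=h(2)$ and $u=b^{-1}h|_J$, so that $u$ is small in $C^\gamma(J)$. Define
$$\mu=b\mu_u+\big(g+b\langle G,\mu_u\rangle\big)\delta_2,$$
and let $\nu$ have mass $b$. By (7), the masses of the $\mu_u$ are uniformly bounded, so $\mu\ge0$.

The slack equals $b\,(W+u+F_0(\mu_u-\mu_0))$ on $J$, and it vanishes at $2$ and on $Y$. Thus $(\mu,\nu)$ is a Kuhn–Tucker pair. Every optimal $\mu'$ has $F\mu'=F\mu$, and Lemma 4.2 applies to $b^{-1}\mu'|_J$. □

## 5. An error estimate for the explicit algorithm

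Whenever the conclusions of Theorem 1.1 hold, CQP has the same value as the finite quadratic program obtained by restricting $X$ and $Y$ to $S$. We finish by showing that the explicit algorithm locates $S$.

When Algorithm 2 of [19] stops with tolerance $\delta$, its output $\lambda^\delta\in M^+(Z)$ has a slack $R^\delta$ satisfying
$$R^\delta\ge-\delta\ \text{ on }X,\qquad R^\delta\ge0\ \text{ on }Y,\qquad\langle R^\delta,\lambda^\delta\rangle=0.\tag{11}$$

**THEOREM 5.1.** *Suppose that statements (i)–(iii) of Theorem 1.1 hold, and let $\lambda^\delta\in M^+(Z)$ satisfy (11). Then*
$$\int_Z\min\{1,\operatorname{dist}(z,S)^2\}\,d\lambda^\delta(z)\le\frac{\mu(X)}{\kappa}\,\delta .$$

*Proof.* We have
$$0\le\langle R-R^\delta,\lambda-\lambda^\delta\rangle=-\langle R,\lambda^\delta\rangle-\langle R^\delta,\lambda\rangle\le-\langle R,\lambda^\delta\rangle+\delta\,\mu(X).$$
Now apply (iii). □

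## References

1. Alberti, G. and Ambrosio, L. (1999), A geometrical approach to monotone functions in $\mathbb R^n$, *Mathematische Zeitschrift* 230: 259–316.
2. Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A. (2014), Living on the edge: phase transitions in convex programs with random data, *Information and Inference* 3: 224–294.
3. Bilyk, D., Glazyrin, A., Matzke, R., Park, J. and Vlasiuk, O. (2021), Energy on spheres and discreteness of minimizing measures, *Journal of Functional Analysis* 280: 108995.
4. Caffarelli, L.A., Feldman, M. and McCann, R.J. (2002), Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, *Journal of the American Mathematical Society* 15: 1–26.
5. Chaudhuri, K., Monteleoni, C. and Sarwate, A.D. (2011), Differentially private empirical risk minimization, *Journal of Machine Learning Research* 12: 1069–1109.
6. Chizat, L. (2022), Sparse optimization on measures with over-parameterized gradient descent, *Mathematical Programming* 194: 487–532.
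7. Cottle, R.W., Pang, J.-S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press, Boston.
8. Gupta, P. and Mukherjee, S. (2026), Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows, arXiv:2611.19882.
9. Hunt, B.R., Sauer, T. and Yorke, J.A. (1992), Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bulletin of the American Mathematical Society* 27: 217–238.
10. Jiang, H. (2026), Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures, arXiv:2610.01088.
11. Lai, H.C. and Wu, S.Y. (1992), Extremal points and optimal solutions for general capacity problems, *Mathematical Programming* 54: 87–113.
12. Mignot, F. (1976), Contrôle dans les inéquations variationelles elliptiques, *Journal of Functional Analysis* 22: 130–185.
13. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29: 341–346.
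14. Robbins, H. (1980), Junction phenomena for optimal control with state-variable inequality constraints of third order, *Journal of Optimization Theory and Applications* 31: 85–99.
15. Spingarn, J.E. and Rockafellar, R.T. (1979), The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research* 4: 425–430.
16. Stein, N.D., Ozdaglar, A. and Parrilo, P.A. (2008), Separable and low-rank continuous games, *International Journal of Game Theory* 37: 475–504.
17. Triebel, H. (1983), *Theory of Function Spaces*, Birkhäuser, Basel.
18. Wang, G. and Chizat, L. (2022), An exponentially converging particle method for the mixed Nash equilibrium of continuous games, arXiv:2211.01280.
19. Wu, S.Y. (2001), A cutting plane approach to solving quadratic infinite programs on measure spaces, *Journal of Global Optimization* 21: 67–87.
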